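# Higher-Order Threshold Elements with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold element of degree $d$ outputs the sign of a degree-$d$ polynomial in $n$ Boolean variables. Its weights may have to be exponentially large, and the known exact methods for reducing them add depth. We show that, for every fixed $d$, very few inputs need such weights. After changing the function on an $\varepsilon$ fraction of the inputs, it can be computed by a single element of the same degree with integer weights of Euclidean norm at most $n^{d/2}\,2^{\mathrm{polylog}(1/\varepsilon)}$. For $d\ge2$, the best previous bound was exponential in a power of $1/\varepsilon$. The main tool is an inverse Littlewood–Offord theorem for polynomials of any fixed degree. It describes the top-degree part of a concentrated polynomial, with quasi-polynomial bounds that do not depend on $n$. We also show that the quasi-polynomial stability of the Chow parameters, which gives small weights when $d=1$, fails already for $d=2$.

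## 1 Introduction

How much does a threshold network lose when the dynamic range of its weights is limited? Siu and Bruck [21] proved that it loses nothing if its depth may roughly double and its size may grow polynomially. Goldmann, Håstad and Razborov [9] reduced the cost in depth to one layer. They also showed that this layer can be necessary: the sign of a certain quadratic polynomial has no polynomial-size depth-2 network with small weights. Here we keep the architecture fixed and ask *on how many inputs* large weights are needed.

**Polynomial Threshold Functions:** Let $Q=\{1,-1\}^n$, with the uniform distribution. We identify a real function on $Q$ with its multilinear polynomial. The norm $\|p\|=(\mathbb E\,p^2)^{1/2}$ is the Euclidean norm of its coefficients. A polynomial is *integer* if its coefficients are integers. A *threshold function of degree $d$* is $f=\mathrm{sgn}(p)$, where $\deg p\le d$ and $p$ has no zero on $Q$ (see [3]). The coefficients of $p$ are the *weights*. Exact computation may require integer weights as large as $n^{\Omega(n^d)}$ [11, 19].

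**Approximation with Small Weights:** Suppose an $\varepsilon$ fraction of errors is allowed. For $d=1$, Servedio [20] obtained weights $\sqrt n\,2^{\mathrm{poly}(1/\varepsilon)}$. De, Diakonikolas, Feldman and Servedio [5] improved this to $\sqrt n\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. They did so by proving that the spectral coefficients of degree at most $d$, the *Chow parameters*, determine $f$ in a stable way when $d=1$.

For $d\ge2$, Diakonikolas, Servedio, Tan and Wan [7] obtained total weight $n^d\,2^{(1/\varepsilon)^{O(d)}}$. To our knowledge this has not been improved. Diakonikolas and Kane [6] proved stability of the Chow parameters for all $d$, with bounds of Ackermann type.

**Concentration of Polynomials:** Rounding the weights fails when $p$ is often very close to zero, so we must understand when this happens. The linear case is the inverse Littlewood–Offord theory of Tao and Vu [22]. Inverse theorems for quadratic polynomials appear in [14, 17]. Over finite fields, the analogous principle is that biased polynomials have low rank [10], and polynomial bounds are due to Janzer [12] and Milićević [15]. We need a version over the reals in which one factor of each product has *small integer* coefficients. We prove it directly.

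**Main Results:** Fix $d$, and let $K=(\log(4/\varepsilon))^{C_d}$ for a suitable constant $C_d$. Logarithms are to base 2.

- Every threshold function of degree $d$ agrees, on all but an $\varepsilon$ fraction of $Q$, with the sign of an integer polynomial of degree at most $d$ and norm at most $n^{d/2}2^K$ (Theorem 3). The total weight is therefore $O(n^d2^K)$. Polynomially bounded weights thus achieve error $2^{-(\log n)^{\Omega(1)}}$, where [7] gives $(\log n)^{-\Omega(1)}$.
- Suppose $\deg p\le d$ and $|p|\le1$ with probability at least $\varepsilon$. Then, up to terms of lower degree and an error of norm $2^K$, $p$ is a sum of $K$ multiples of nonconstant integer polynomials of norm at most $2^K$ (Theorem 2).
- For $d=2$, the Chow parameters can be needed to within $2^{-\Omega(1/\sqrt\varepsilon)}$ to determine $f$ to within $\varepsilon$ (Theorem 4).

## 2 Main Results

Constants in $O(\cdot)$ and in $\mathrm{poly}(k)=k^{O(1)}$ depend only on $d$. The parameters $k$ and $K$ are at least 2. We use two standard facts.

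**(A)** If $\deg p\le d$, then $\mathbb E\,p^4\le9^d\|p\|^4$ [18]. Hence $\|pq\|\le3^d\|p\|\|q\|$ for two such polynomials. By the Paley–Zygmund inequality, $\Pr[|p|\ge\|p\|/2]\ge9^{-d}/2$.

**(B)** Let $v_1,\dots,v_r\in\mathbb Z^m$ be independent, with $m\le K$ and entries at most $2^{O(K)}$ in absolute value. Complete them to a basis by unit vectors. Cramer's rule gives an integer $D\ge1$ and integer linear maps $\pi,\beta_i$ with
$$Dc=\pi(c)+\sum_i\beta_i(c)\,v_i\qquad(c\in\mathbb R^m).$$
Their entries are at most $2^{\mathrm{poly}(K)}$. Moreover $\pi(v_j)=0$, and $\beta_i(v_j)=0$ for $i\ne j$.

**Multilinear forms:** For a set $J$ with $|J|\le d$, a *$J$-form* is a real multilinear function of vectors $x^i\in\mathbb R^n$, $i\in J$. Its *order* is $|J|$, and its norm is taken on $Q^J$. A form of order 0 is a number.

**Definition:** A $J$-form $T$ is *$k$-simple* if
$$T=\sum_{j}H_jG_j+E,$$
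with at most $k$ terms in the sum and $\|H_j\|,\|E\|\le2^k$. Here $H_j$ is an integer form in a nonempty set of the arguments, and the *cofactor* $G_j$ is an arbitrary real form in the remaining arguments. In particular, a number is $k$-simple if its absolute value is at most $2^k$.

A signed sum of $m$ forms that are $k$-simple is $O(mk)$-simple. Setting some coordinates to zero preserves $k$-simplicity.

Let $\xi\in\{0,\pm1\}^n$ be the random vector $\xi_a=\mu_a(x_a-x'_a)/2$. Here $x,x'\in Q$ are uniform, the *mask* bits $\mu_a$ equal 1 with probability $1/d$, and all these choices are independent. We call $T$ *$k$-concentrated* if $|T|\le2^k$ with probability at least $2^{-k}$ when its arguments are independent copies of $\xi$. Our first goal is to show that concentrated forms are simple. We begin with the usual decoupling argument [4].

**Lemma 1** *Suppose $\Pr_{x\in Q^J}[\,|T+\sum_{i\in J}R_i|\le2^k\,]\ge2^{-k}$, where each $R_i$ is a function not depending on $x^i$. Then $\Pr[|T(\xi)|\le2^k]\ge2^{-2^dk}$, for every fixed value of the masks. Every $k$-simple form satisfies the hypothesis with $O(k^2)$ in place of $k$.*

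*Proof.* Condition on the coordinates outside the masks, and let $\rho$ be the conditional probability of the event. Sample the other coordinates of each argument twice. By repeated use of Cauchy–Schwarz, all $2^{|J|}$ resulting points lie in the event with probability at least $\rho^{2^{|J|}}$. The alternating sum over these points cancels the $R_i$ and equals $2^{|J|}T(\xi)$. Jensen's inequality gives the first claim.

If $T$ is $k$-simple, then $E$ and all $H_j$ are at most $2^{O(k)}$ in absolute value on half of $Q^J$. On a $2^{-O(k^2)}$ fraction of this half, the $H_j$ take fixed values $c_j$. There $T-\sum c_jG_j=E$. ∎

The next lemma is the dissociated-set argument from the linear theory [22].

**Lemma 2** *If $\delta>0$ and $\Pr[|w\cdot\xi|\le\delta]\ge2^{-k}$, then $w=\sum_{j\le O(k)}\alpha_jb_j+w'$. Here the $\alpha_j$ are real, each $b_j\in\{0,\pm1\}^n$ has $O(4^k)$ nonzero entries, and $\|w'\|=O(2^k\delta)$.*

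*Proof.* Esseen's inequality [8] states that, for independent $X_a$ with symmetrizations $\tilde X_a$,
$$\Pr\Big[\big|\sum X_a\big|\le\delta\Big]\le C\delta\Big(\sum\mathbb E\min(\tilde X_a^2,\delta^2)\Big)^{-1/2}.$$
Thus $\sum_a\min(w_a^2,\delta^2)=O(4^k\delta^2)$. So $B=\{a:|w_a|>\delta\}$ has $O(4^k)$ elements, and $w$ has norm $O(2^k\delta)$ outside $B$.

Choose a maximal $I\subseteq B$ such that no nonzero $v\in\{0,\pm1\}^I$ has $|w\cdot v|\le2\delta$. Given everything else, at most one choice of the $x_a$ with $a\in I$ and $\mu_a=1$ makes $|w\cdot\xi|\le\delta$. Hence $2^{-k}\le(1-\frac1{2d})^{|I|}$, and $|I|=O(k)$. By maximality, each $w_a$ with $a\in B$ is within $2\delta$ of a $\{0,\pm1\}$-combination of the weights in $I$. Take these weights as the $\alpha_j$. ∎

**Definition:** Let $T$ have arguments $x^1,\dots,x^e$. Let $\mathcal J$ be a family of proper subsets of $[e]$, closed under taking subsets. A *$(K,\gamma,\mathcal J)$-expansion* of $T$ is a list of at most $K$ forms $G_\nu$, each a $J$-form for some $J\in\mathcal J$, with the following property. For all but a $\gamma$ fraction of $x\in Q^e$, there are integers $|c_\nu|\le2^K$ such that
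$$\Big|T(x)-\sum_\nu c_\nu G_\nu(x)\Big|\le2^K.\tag{1}$$

The coefficients may depend on $x$ in an arbitrary way. Lemma 3 plays the role that the Bogdanov–Viola lemma [1] plays over finite fields.

**Lemma 3** *Let $\gamma>0$ depend only on $d$. A $k$-concentrated form of order $e\ge1$ has a $(\mathrm{poly}(k),\gamma,\mathcal J)$-expansion, where $\mathcal J$ consists of all proper subsets of $[e]$.*

*Proof.* Choose independent uniform $a^i_s\in Q$ for $i\le e$ and $s\le t$, with $t$ to be fixed below. Let $\lambda^i$ be the difference of two independent uniform vectors in $\{0,1\}^t$, and put $Z^i=\sum_s\lambda^i_sa^i_s$. Let $k_0=k+\lceil\log t\rceil$. We claim that, with probability at least $1-i\gamma/(2e)$ over the $a$'s,
$$\Pr_{\lambda,\xi}\big[\,|T(Z^1,\dots,Z^i,\xi^{i+1},\dots,\xi^e)|\le2^{k_i}\big]\ge2^{-k_i},\qquad k_i=O(k_{i-1}^2).\tag{2}$$

Suppose this holds for $i-1$, and put $\kappa=k_{i-1}$. Let $y$ denote all arguments other than the $i$th, and let $w_y$ be the resulting linear form. With probability at least $2^{-\kappa-1}$, $y$ satisfies $\Pr[|w_y\cdot\xi|\le2^\kappa]\ge2^{-\kappa-1}$. Apply Lemma 2 to each such $y$.

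The expectation of $\sum_s|w'_y\cdot a^i_s|$ is at most $t\|w'_y\|\le2^{O(\kappa)}$. Use Markov's inequality twice. With probability at least $1-\gamma/(2e)$ over $a^i$, this sum is at most $2^{O(\kappa)}$ for half of these $y$, by measure.

For such a $y$, the vector $(b_j\cdot\sum_su_sa^i_s)_j$ takes at most $2^{O(\kappa^2)}$ values as $u$ ranges over $\{0,1\}^t$. Two independent choices of $u$ give the same value with probability at least $2^{-O(\kappa^2)}$. In that case all $b_j\cdot Z^i$ vanish, and $|w_y\cdot Z^i|\le2^{O(\kappa)}$. This proves (2).

Consider the array $B_{s_1\dots s_e}=T(a^1_{s_1},\dots,a^e_{s_e})$. Call $s$ *free* if $B_{s\dots s}$ is at distance more than $2^{k_e}$ from every $\{0,\pm1\}$-combination of the other entries. If $\lambda^1_s\cdots\lambda^e_s\ne0$ for a free $s$, then $|T(Z)|>2^{k_e}$. For different $s$, these conditions on $\lambda$ are independent and have probability $2^{-e}$. So when (2) holds for $i=e$, at most $2^ek_e$ indices are free.

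By symmetry, the index $t$ is free with probability at most $\gamma/2+2^ek_e/t$. Since $k_e=\mathrm{poly}(k+\log t)$, some $t=\mathrm{poly}(k)$ makes this at most $\gamma$. Fix the $a^i_s$ with $s<t$ so that the bound persists, and write $x^i=a^i_t$. The entries other than $B_{t\dots t}=T(x)$ form the required list. ∎

We now show that the coefficients in an expansion can be made multilinear. For $y\in Q^\ell$, write $\hat y=y^1\otimes\dots\otimes y^\ell$.

**Lemma 4** *Let $Y\subseteq Q^\ell$ have density at least $1-\gamma$, and let $\varphi:Y\to\mathbb Z^m$. Suppose that whenever a signed sum of at most $2\cdot4^\ell$ tensors $\hat y$, $y\in Y$, is zero, the same signed sum of the $\varphi(y)$ is zero. Then there is an $m$-tuple $H$ of integer forms with $2^\ell\varphi=H$ on a set $Y^*\subseteq Y$ of density at least $1-16^\ell\gamma$.*

*Proof.* For $j\in\{0,\dots,n\}^\ell$, keep the first $j_i$ coordinates of each $y^i$ and resample the rest. Let $M_j(y)$ be the probability that the result lies outside $Y$. Doob's $L^2$ maximal inequality, applied to each argument in turn, gives $\mathbb E\max_jM_j^2\le4^\ell\gamma$. So $Y^*=\{y:\max_jM_j(y)<2^{-\ell}\}$ has the stated density, and it is contained in $Y$.

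Let $y\in Y^*$. For each $j$, a union bound gives suffixes $u^i$ such that all $2^\ell$ points with arguments $(y^i_{\le j_i},\pm u^i)$ lie in $Y$. Their tensors sum to $P_j=2^\ell\bigotimes_i(y^i_{\le j_i},0)$. Let $s_j$ be the sum of $\varphi$ over these points. Then $s_j=0$ if some $j_i=0$, and $s_{(n,\dots,n)}=2^\ell\varphi(y)$.

Let $\Delta$ denote the mixed backward difference in $j_1,\dots,j_\ell$. Then $\hat y_j\,\Delta P_j$ is $2^\ell$ times the unit tensor at $j$, which does not depend on $y$. By the hypothesis, $h_j=\hat y_j\,\Delta s_j$ does not depend on $y\in Y^*$ either. Summing the differences gives $2^\ell\varphi(y)=\sum_jh_j\hat y_j$. ∎

**Theorem 1** *Every $k$-concentrated form of order at most $d$ is $\mathrm{poly}(k)$-simple.*

*Proof.* We use induction on the order $e$, the case $e=0$ being trivial. Let $C=3\cdot16^d$. The main step is the following.

*Claim. Let $T$ have a $(K,\gamma,\mathcal J)$-expansion, where $\gamma$ depends only on $d$ and $C\gamma<9^{-d}/2$. Let $J$ be maximal in $\mathcal J$. Then there is a $\mathrm{poly}(K)$-simple $S$ such that $T-S$ has a $(\mathrm{poly}(K),C\gamma,\mathcal J\setminus\{J\})$-expansion.*

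Write $x=(z,y)$, where $z$ consists of the arguments in $J$, and $y\in Q^\ell$ consists of the other $\ell\ge1$ arguments. Let $G=(G_1,\dots,G_m)$ be the $J$-forms in the list. For a coefficient vector $c$ in (1), let $c^\circ$ be the part that multiplies $G$. There are $N=2^{O(K^2)}$ possible vectors $c$.

Call $c$ *popular for $y$* if it satisfies (1) for at least a $\gamma/N$ fraction of $z$. All but a $2\gamma$ fraction of $x$ satisfy (1) with a vector popular for $y$. By the maximality of $J$, each listed form outside $G$ omits an argument in $J$. Lemma 1 and the induction hypothesis therefore give $K_1=\mathrm{poly}(K)$ such that
$$T(\cdot,y)-c^\circ\cdot G\ \text{ is $K_1$-simple whenever $c$ is popular for $y$.}\tag{3}$$
Let $Y$ be the set of $y$ that have a popular vector. Its density is at least $1-2\gamma$. For each $y\in Y$, choose a popular vector and call its part $c(y)\in\mathbb Z^m$.

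Let $V$ consist of two kinds of vectors:

- all $c^\circ-c(y)$, with $c$ popular for $y$;
- all signed sums $\sum\pm c(y)$ of at most $2\cdot4^\ell$ terms for which $\sum\pm\hat y=0$.

By (3) and the linearity of $T(\cdot,y)$ in $\hat y$, the form $v\cdot G$ is $O(K_1)$-simple for every $v\in V$. Choose a basis $v_1,\dots,v_r\in V$ of the span of $V$, and apply (B).

The map $\varphi(y)=\pi(c(y))$ satisfies the hypothesis of Lemma 4. Let $H$ and $Y^*$ be as in that lemma. The entries of $H(y)$ are at most $2^{\mathrm{poly}(K)}$ on $Y^*$. By (A), the forms in $H$ therefore have norm at most $2^{\mathrm{poly}(K)}$. So $S=H(y)\cdot G(z)/(2^\ell D)$ is $\mathrm{poly}(K)$-simple. If $y\in Y^*$ and $c$ is popular for $y$, then $\pi(c^\circ)=\varphi(y)$, and hence
$$c^\circ\cdot G(z)=S(x)+\frac1D\sum_i\beta_i(c^\circ)\,(v_i\cdot G)(z).$$

Write $v_i\cdot G=\sum_lH_{il}G_{il}+E_i$, as in the definition of simplicity. For all but a $\gamma$ fraction of $z$, all the integers $H_{il}(z)$ and all the numbers $E_i(z)$ are at most $2^{\mathrm{poly}(K)}$ in absolute value. So we obtain an expansion of $T-S$ on replacing $G$ by the forms $G_{il}/D$. Their arguments are proper subsets of $J$. The exceptional fraction is at most $2\gamma+2\cdot16^d\gamma+\gamma\le C\gamma$. This proves the claim.

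Start from Lemma 3 with $\gamma=9^{-d}C^{-2^d}$, and apply the claim $2^e-1$ times. The list is then empty. So $T$ differs from a $\mathrm{poly}(k)$-simple form by a form bounded by $2^{\mathrm{poly}(k)}$ outside a set of density less than $9^{-d}/2$. By (A), this difference has norm at most $2^{\mathrm{poly}(k)}$. ∎

**From forms to polynomials:** Let $g=\sum_{|S|=e}g_Sx^S$ be homogeneous. For disjoint $P_1,\dots,P_e\subseteq[n]$, the *block* of $g$ on these sets is the form
$$\sum_{a_1\in P_1,\dots,a_e\in P_e}g_{\{a_1,\dots,a_e\}}\,x^1_{a_1}\cdots x^e_{a_e}.$$
The *random block* uses the first $e$ color classes of a uniformly random coloring $[n]\to[d]$. Decoupling on the cube gives information only about blocks, so we must assemble their decompositions into one. Related questions for ordinary tensor ranks are treated in [2, 13].

For homogeneous $h$ and $G$, let $h*G$ be their product computed with $x_a^2=0$. We call $g$ *$k$-simple* if $g=\sum_{j\le k}h_j*G_j+E$. Here all polynomials are homogeneous, the $h_j$ are integer and of positive degree, and $\|h_j\|,\|E\|\le2^k$. Every block of a $k$-simple polynomial is $O(k)$-simple. Put $\partial_Ig=\sum_{S\supseteq I}g_Sx^{S\setminus I}$.

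**Lemma 5** *A homogeneous $g$ of degree $e\le d$ is $\mathrm{poly}(k)$-simple under either of these conditions:*

*(a) every block of $g$ is $k$-simple;*

*(b) the random block of $g$ is $k$-simple with probability at least $2^{-k}$.*

*Proof.* We use induction on $e$, the case $e=0$ being trivial.

First, (b) reduces to (a). Fix $P_1,\dots,P_e$, and restrict their block to the elements of $P_i$ that receive color $i$. These subsets are distributed as masks. The result is also a restriction of the random block, so it is $k$-simple with probability at least $2^{-k}$. By both parts of Lemma 1, the fixed block is $\mathrm{poly}(k)$-concentrated. By Theorem 1, it is $\mathrm{poly}(k)$-simple.

For (a), suppose that every block of $g$ is $K$-simple with all cofactors of order at most $s$, where $0\le s<e$. Initially $s=e-1$. We will subtract a $\mathrm{poly}(K)$-simple polynomial so that the same holds with $s-1$ and $\mathrm{poly}(K)$. After $e$ such rounds no products remain, and all blocks have norm at most $2^{\mathrm{poly}(k)}$. The random block carries, in expectation, at least a $d^{-d}$ fraction of the squared norm. So the remaining polynomial has norm at most $2^{\mathrm{poly}(k)}$, as required.

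We use the following observation. Take a block and a set $J$ of $s$ arguments. Let $\Gamma$ be the tuple of cofactors that are $J$-forms, and $H$ the tuple of their integer factors. Substitute unit vectors, with index tuple $I$, for the other arguments. Every other product has an integer factor that involves an argument in $J$. So the resulting *slice* equals
$$H(I)\cdot\Gamma+(\text{a $K$-simple form}).\tag{4}$$
The slice is zero or a block of $\partial_Ig$. Also, $H(I)\ne0$ for at most $K4^K$ tuples $I$. Below, $I$ ranges over sets of size $e-s$. We call $I$ *rainbow* if its colors are exactly $s+1,\dots,e$.

*Step 1: few derivatives matter.* Let $\mathcal I$ consist of those $I$ for which the random block of $\partial_Ig$ is $K$-simple with probability less than $1/2$. For $I\notin\mathcal I$, the polynomial $\partial_Ig$ is $\mathrm{poly}(K)$-simple, by (b) in degree $s$.

Since $\partial_Ig$ does not involve the variables in $I$, each $I\in\mathcal I$ has probability at least $d^{-d}/2$ of being rainbow while its block is not $K$-simple. In that case $H(I)\ne0$ by (4). Hence $|\mathcal I|\le2d^dK4^K$.

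*Step 2: the derivatives have few generators.* We show that any $m_0$ of the $\partial_Ig$ have a nontrivial $\{0,\pm1\}$-combination that is $K_1$-simple, for suitable $m_0=O(K^2)$ and $K_1=\mathrm{poly}(K)$.

Let $X$ be the union of the $m_0$ sets. Color $X$ with colors $s+1,\dots,e$ so that $m\ge d^{-d}m_0$ of the sets are rainbow. Let $P_1,\dots,P_s$ be the classes of a random block. Apply (4) to the block on $P_1\setminus X,\dots,P_s\setminus X$ and the classes of $X$.

Choose $m_0$ so that $2^m>(2m2^K+1)^K$. By the pigeonhole principle, a nontrivial $\{0,\pm1\}$-combination of the vectors $H(I)$ vanishes. The same combination of the $\partial_Ig$ has a $\mathrm{poly}(K)$-simple block on the sets $P_i\setminus X$. Restoring $X$ adds at most $s|X|$ products, each with a single coordinate as its integer factor. Some fixed combination works with probability at least $3^{-m_0}$, and (b) in degree $s$ applies to it.

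Now choose a maximal family $G_1,\dots,G_r$ of the $\partial_Ig$ with no such combination. Then $r<m_0$. For each $I$ there is $c(I)\in\{0,\pm1\}^r$ such that $\partial_Ig-c(I)\cdot G$ is $K_1$-simple.

*Step 3: subtraction.* Put $h_\nu=\sum_{I\in\mathcal I}c_\nu(I)x^I$ and $g'=g-\sum_\nu h_\nu*G_\nu$. By Step 1, $\|h_\nu\|\le2^{O(K)}$. We have
$$\partial_I(h_\nu*G_\nu)=\sum_{I'\subseteq I}\big(\partial_{I'}h_\nu*\partial_{I\setminus I'}G_\nu\big)\Big|_{x_I=0}.$$
The terms with $I'\ne I$ are $O(K)$-simple. Setting $x_I=0$ changes $G_\nu$ by an $O(1)$-simple polynomial. By Steps 1 and 2, every $\partial_Ig'$ is therefore $\mathrm{poly}(K)$-simple.

Every block of $g'$ is $\mathrm{poly}(K)$-simple with cofactors of order at most $s$. Apply (4) to such a block, for each $J$ of size $s$. It shows that every $H(I)\cdot\Gamma$ is $\mathrm{poly}(K)$-simple. Choose a basis $v_i$ among the vectors $H(I)$. By (B),
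$$H\cdot\Gamma=D^{-1}\sum_i\beta_i(H)\,(v_i\cdot\Gamma).$$
Substituting the decompositions of the $v_i\cdot\Gamma$ leaves only cofactors of order less than $s$, and an error of norm at most $2^{\mathrm{poly}(K)}$. This completes the round. ∎

**Theorem 2** *For every $d\ge1$ there is $C_d$ such that the following holds. Let $\deg p\le d$, $\delta>0$ and $\Pr[|p|\le\delta]\ge\eta>0$. Put $K=(\log(4/\eta))^{C_d}$. Then*
$$p=\sum_{j\le K}h_jg_j+r+\delta E,$$
*where the $h_j$ are nonconstant integer polynomials, $\deg h_j+\deg g_j\le d$, $\deg r<d$, $\deg E\le d$, and $\|h_j\|,\|E\|\le2^K$.*

*Proof.* Let $g$ be the degree-$d$ part of $p/\delta$, and take disjoint $P_1,\dots,P_d$. Fix the other variables without decreasing the probability. Then $p/\delta$ is the block of $g$ plus monomials that each miss some $P_i$. By Lemma 1 and Theorem 1, every block is $\mathrm{poly}(\log(4/\eta))$-simple. By Lemma 5, so is $g$. Finally, $h*G$ and $hG$ differ only in terms of lower degree. ∎

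We can now prove the result on weights.

**Theorem 3** *For every $d\ge1$ there is $C_d$ such that the following holds. Let $f$ be a threshold function of degree $d$, let $0<\varepsilon<1$, and put $W=2^{(\log(4/\varepsilon))^{C_d}}$.*

*(a) Some real $q$ of degree at most $d$ has $\|q\|\le W$ and $\Pr[fq\ge1]\ge1-\varepsilon$.*

*(b) Some integer $q$ of degree at most $d$ has $\|q\|\le n^{d/2}W$ and $\Pr[fq>0]\ge1-\varepsilon$.*

*Proof.* Let $f=\mathrm{sgn}(p)$ and $\varepsilon'=\varepsilon/(2d+1)$. For $e=d,d-1,\dots,0$ we construct an identity
$$p=\sum_{j\le K}h_jg_j+\sum_{l\le K}\alpha_lu_lE_l,\tag{5}$$
where $\log(4/\varepsilon)\le K\le\mathrm{poly}(\log(4/\varepsilon))$, the $\alpha_l$ are real numbers, and:

1. the $h_j$ and $u_l$ are integer polynomials, and $\|h_j\|,\|u_l\|,\|E_l\|\le2^K$;
2. $\deg g_j\le e$, $\ \deg h_j+\deg g_j\le d$, and $\deg u_l+\deg E_l\le d$;
3. $\sum_l|\alpha_lu_l(x)|\le\frac{d-e}{2d}|p(x)|$ for all but a $2(d-e)\varepsilon'$ fraction of $x$.

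For $e=d$, use $p=1\cdot p$. Call $x$ *good* if it satisfies the inequality in 3 and all $|h_j(x)|,|u_l(x)|,|E_l(x)|$ are at most $M$. By Chebyshev's inequality, some $M=2^{O(K)}$ excludes at most a further $\varepsilon'$ fraction.

*From $e$ to $e-1$.* Let $g=(g_1,\dots,g_m)$ list the $g_j$ of degree exactly $e$, and put $c(x)=(h_1(x),\dots,h_m(x))$. The *type* of a good $x$ consists of all $h_j(x)$, all $u_l(x)$, and the integers $\lfloor E_l(x)\rceil$ nearest to $E_l(x)$. There are at most $N=2^{O(K^2)}$ types. Substituting the values of a type $\tau$ in (5) gives a fixed polynomial
$$p_\tau=c\cdot g+(\text{terms of degree}<e).$$
For good $x$ of type $\tau$, property 3 gives $|p_\tau(x)|\le2|p(x)|$.

Let $\eta=\varepsilon'/N$. For an integer vector $c\in[-M,M]^m$, define
$$\delta_0(c)=\inf\{\delta>0:\ \Pr[|c\cdot g+r|\le\delta]\ge\eta\text{ for some $r$ of degree}<e\},$$
and let $\delta(c)=\max(\delta_0(c),\min_Q|p|)>0$. If $\delta_0(c)>0$, then $\Pr[|p_\tau|\le\delta_0(c)/2]<\eta$. Summing over types, all good $x$ outside a set of density $\varepsilon'$ satisfy
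$$\delta(c(x))\le4|p(x)|.\tag{6}$$

Choose a basis $v_1,\dots,v_m$ from these integer vectors greedily: $v_i$ has the least $\delta$ outside the span of its predecessors. Apply (B), where now $\pi=0$. The integer polynomials $U_i=\beta_i(h_1,\dots,h_m)$ have degree at most $d-e$, and
$$\sum_{j\le m}h_jg_j=D^{-1}\sum_iU_i\,(v_i\cdot g).$$
If $x$ is good and $\delta(v_i)>\delta(c(x))$, then $c(x)$ lies in the span of $v_1,\dots,v_{i-1}$. In that case $U_i(x)=0$.

Apply Theorem 2 in degree $e$, at scale $2\delta(v_i)$. It gives
$$v_i\cdot g=\sum_sh_{is}g_{is}+r_i+\delta(v_i)E'_i,$$
with $\mathrm{poly}(K)$ terms and $\|h_{is}\|,\|E'_i\|\le2^{\mathrm{poly}(K)}$. Put the products $(U_ih_{is})(g_{is}/D)$ and $U_i(r_i/D)$ into the first sum of (5). Put the remaining term into the second sum, with
$$\alpha=\delta(v_i)/(DR),\qquad u=U_i,\qquad E=RE'_i.$$
At a good $x$ satisfying (6), the new terms add at most $2^{\mathrm{poly}(K)}|p(x)|/R$ to the left side of property 3. A suitable $R=2^{\mathrm{poly}(K)}$ makes this at most $|p(x)|/(2d)$. The norm bounds follow from (A). This completes the step.

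*The last stage.* When $e=0$, the $g_j$ are numbers and the good points have density at least $1-\varepsilon$. For every good $x$ and all signs $\theta_l=\pm1$, property 3 gives
$$f(x)\Big(\sum_jg_jh_j(x)+\sum_l\alpha_lu_l(x)\big(\lfloor E_l(x)\rceil+\theta_l\big)\Big)\ge\frac{|p(x)|}4>0.$$
Regard these as linear inequalities in the at most $2K$ unknowns $g_j,\alpha_l$. Their coefficients are integers of size at most $2^{O(K)}$. After scaling, all left sides can be made at least 1. As in [16], a basic solution $g'_j,\alpha'_l$ of this system has entries at most $2^{O(K^2)}$, by Cramer's rule. Put
$$q=\sum_jg'_jh_j+\sum_l\alpha'_lu_lE_l.$$
Each $E_l(x)$ lies between $\lfloor E_l(x)\rceil-1$ and $\lfloor E_l(x)\rceil+1$. So convexity gives $fq\ge1$ at every good point. By (A), $\|q\|\le2^{O(K^2)}$. This proves (a).

For (b), apply (a) with $\varepsilon/2$. Let $B=O(n^d)$ be the number of monomials of degree at most $d$, and let $A=\sqrt{B/\varepsilon}$. Round the coefficients of $Aq$ to the nearest integers. The rounding error has squared norm at most $B/4$, so it reaches $A$ in absolute value with probability at most $\varepsilon/4$. Enlarging $C_d$ gives (b). ∎

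It is natural to ask whether Theorem 3 could be obtained as in [5], from a stability estimate for the Chow parameters. No quasi-polynomial estimate of this kind exists. Write $F^{\le2}$ for the part of $F$ of degree at most 2.

**Theorem 4** *Let $L\ge1$ be an integer and $\varepsilon=4^{-L-1}$. For some $n$, there are a threshold function $f$ of degree 2 and a Boolean function $g$ with*
$$\Pr[f\ne g]\ge\varepsilon\qquad\text{and}\qquad\|(f-g)^{\le2}\|\le2^{-1/(2\sqrt\varepsilon)}.$$

*Proof.* Use bits $z_0,\dots,z_{2L}$, coded as 0 or 1. Let $t_0,\dots,t_{2L}$ each be $N^{-1/2}$ times a sum of $N$ further variables, with $N$ odd. For large $A$, the function $f=\mathrm{sgn}(1+\sum_jA^{j+1}z_jt_j)$ equals $\mathrm{sgn}\,t_j$ for the largest $j$ with $z_j=1$. Call this $t_j$ the *top variable* of the pattern $z$. We compute all expectations in the limit $N\to\infty$, where the $t_j$ are independent standard normal variables.

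Let $W_a$ be the symmetric interval of normal measure $a$. Put $m(a)=\mathbb E[|t|\mathbf 1_{W_a}(t)]/\mathbb E|t|$. The quantile function of $|t|$ is convex and vanishes at 0, so $m(a)\le a^2$. Put $a_1=2m(1/2)\le1/2$ and $a_{i+1}=m(a_i)$. Then $a_{L+1}\le2^{-2^L}$.

Form a ternary tree of distinct patterns, of depth $L$, whose root is the unit vector $e_0$. A pattern $z$ at depth $i-1$ has the children
$$z+e_{2i-1},\qquad z+e_{2i},\qquad z+e_{2i-1}+e_{2i},$$
with signs $\sigma=-1,-1,+1$ respectively. On the root pattern, put $\psi=\mathbf 1_{W_{1/2}}(t_0)\,\mathrm{sgn}\,t_0$. On a pattern at depth $i\ge1$, with top variable $t$ and parent's top variable $t'$, put
$$\psi=\mathbf 1_{W_{a_i}}(t)\,(\mathrm{sgn}\,t+\sigma\,\mathrm{sgn}\,t')/2.$$
Elsewhere put $\psi=0$. Since $\psi\in\{0,f\}$, the function $g=f-2\psi$ is Boolean. The root contributes $\varepsilon$ to $\Pr[f\ne g]$, and its children contribute a further positive amount.

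The function $\psi$ is odd in $(t_0,\dots,t_{2L})$ and symmetric within each sum. So $\psi^{\le2}$ is determined by the moments $\mathbb E[\psi\,t_j\,\ell(z)]$, with $\ell$ affine. In units of $\mathbb E|t|$, a pattern at depth $i$ has conditional moment $a_{i+1}/2$ against its top variable. For $i\ge1$ it also has moment $\sigma a_i/2$ against its parent's top variable. All its other moments against the $t_j$ vanish.

For affine $\ell$ we have $\ell(z)+\sum_{\text{children }z'}\sigma\,\ell(z')=0$. So everything cancels except the top-variable moments of the $3^L$ leaves. In the limit,
$$\|(f-g)^{\le2}\|\le3^L\,2^{-2L-1}\sqrt{2L+2}\;a_{L+1}<2^{-2^L}.$$
Both inequalities are strict, so they hold for all large $N$. ∎

## 3 Concluding Remarks

For threshold elements of fixed degree, precision can be traded for a small error instead of for depth. Weights of $\frac d2\log n+b$ bits suffice for all but a $2^{-b^{\Omega(1)}}$ fraction of the inputs.

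The quasi-polynomial form of Theorem 3 cannot be improved. Take $\varepsilon=2^{-n-1}$, so that the approximation is exact. The lower bounds of [11, 19] then force $\Omega(\log^d(1/\varepsilon)\log\log(1/\varepsilon))$ bits for some weight. Thus $C_d$ must exceed $d$. Our proof gives a much larger exponent, which we have not optimized, and for $d=1$ we do not improve on [5].

Our results concern fixed degree and the uniform distribution, and they assert only that the small weights exist. It remains open to find the best exponent, and to compute such weights efficiently.
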